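\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,xspace}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\PR}{\ensuremath{\mathsf{PR}}\xspace}
\newcommand{\PRee}{\ensuremath{\mathsf{PR_{ee}}}\xspace}
\newcommand{\PRhc}{\ensuremath{\mathsf{PR_{hc}}}\xspace}
\newcommand{\PRhcl}{\ensuremath{\mathsf{PR_{hc}^\ell}}\xspace}
\newcommand{\dfn}{\textbf}
\newcommand{\after}[1]{\langle#1\rangle}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\EE}{EE}

\title{A short proof of the next-step characterization\\
of perfect recall in Epistemic Temporal Logic,\\
with a corrected completeness theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

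\begin{document}
\maketitle

\begin{abstract}
  Witzel characterized perfect recall in Epistemic Temporal Logic (ETL)
  by a local frame condition and a next-step formula.
  We prove this characterization by one short argument,
  which covers S5 forests as well as transitive and Euclidean frames
  that are trees or initially synchronous forests.
  The accompanying completeness claim holds for Kripke frames, and we prove it directly.
  For ETL frames, for which it was stated, we show that it is false.
  We repair it using determinism, an induction axiom and,
  for K45, KD45 and S5, L\"ob's rule.
  The resulting single-agent systems are complete for finite forests,
  and for finite trees if there are at least two events.
\end{abstract}

\section{Introduction}

An agent has perfect recall if her present epistemic state
determines the sequence of states that led to it.
If she has no clock, two histories that she cannot tell apart may differ in length,
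and it is not obvious that the property can be tested one event at a time.

For interpreted systems, several equivalent conditions are collected
by Halpern, van der Meyden and Vardi~\cite[Lemma~2.2]{HMV},
and there is an axiomatization using ``until''~\cite{Meyden,HMV}.
Witzel~\cite{Witzel} found a one-step condition, \PRhcl, and the formula
\begin{equation}
  \label{star}\tag{$\star$}
  \after eLp\to Lp\vee L\Diamond p\vee\after eL\Diamond p
\end{equation}
of Epistemic Temporal Logic (ETL).
His main theorem~\cite[Theorem~4.4]{Witzel} says that \eqref{star} defines \PRhcl
and axiomatizes the ETL frames with that property.
It is a theorem about perfect recall because \PRhcl is equivalent to perfect recall
on S5 frames, on introspective trees, and on introspective, initially synchronous forests
\cite[Proposition~4.3, Theorems~5.6 and~5.12]{Witzel}.

Most of the work in~\cite{Witzel} goes into these equivalences,
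and we know of no later simplification.
The S5 case rests on an induction over pairs of histories.
Trees are reduced to it by a transfer result for the S5 closure and three auxiliary results,
and forests need one more lemma.
We replace all this by a single observation:
\emph{at a shortest history of a newly entered information set,
only one of the three clauses of \PRhcl can hold.}
It follows that each nonempty information set has at most one predecessor,
so the agent's past can be read backwards from her present.
That perfect recall orders information sets is familiar from game theory
(see, e.g.,~\cite{Ritzberger});
our point is that the local condition yields the order at once, without reflexivity.
Sahlqvist's theorems~\cite{Sahlqvist}, on which the original proof of the main theorem relies,
are not needed either: a singleton valuation and one conjunction suffice.

\medskip

One clause of the main theorem cannot be proved as stated, because it is false.
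Sahlqvist's theorem gives completeness for Kripke frames, which need not be trees or forests.
For ETL frames, \eqref{star} is incomplete,
even together with S5 and an axiom making events deterministic.
We prove the Kripke version, refute the ETL version, and then prove a corrected ETL version.
The correction is the longest part of this paper, and nothing before it depends on it.

\medskip

Section~\ref{sec:etl} fixes the setting.
The short proof occupies Sections~\ref{sec:pr} and~\ref{sec:defining},
and the latter ends with the counterexample.
Section~\ref{sec:completeness} gives the corrected axiomatizations,
and Section~\ref{sec:conclusions} sums up.

\section{Epistemic-temporal logic (ETL)}
\label{sec:etl}

As in~\cite{Witzel}, there is one agent,
and the sets $E$ of \dfn{events} and $\mathsf{At}$ of atoms are finite; we take them to be nonempty.
A \dfn{tree} is a finite, nonempty, prefix-closed subset of~$E^*$,
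and a \dfn{forest} is a finite disjoint union of trees.
Its nodes are called \dfn{histories}.
We write $h\leadsto_e he$, or just $h\leadsto he$,
and $g^-$ for the parent of a history $g$ that is not a root.
The \dfn{branch} of $h$ is the sequence of its prefixes.

An \dfn{ETL frame} is a tree or forest with a binary \dfn{accessibility relation}~$\sim$.
The \dfn{information set} of $h$ is $[h]=\{g\mid h\sim g\}$.
The frame is \dfn{introspective} if $\sim$ is transitive and Euclidean, which says exactly that
\[
  h\sim g\quad\text{implies}\quad[h]=[g].
\]
It is \dfn{KD45} if it is also serial, and \dfn{S5} if it is also reflexive.
It is \dfn{initially synchronous} if a root that accesses a history
always accesses the root of that history too.

Formulas are built from atoms with the Boolean connectives,
the box $K$ for~$\sim$, and the diamonds $\after e$ for~$\leadsto_e$.
The duals are $L$ and $[e]$, and we put
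$\Diamond\phi=\bigvee_e\after e\phi$ and $\Box\phi=\bigwedge_e[e]\phi$.
The same semantics applies to \dfn{Kripke frames},
in which $\sim$ and the $\leadsto_e$ are arbitrary relations on a set
and $\leadsto$ is the union of the~$\leadsto_e$.
Axioms are read as schemes, for all events~$e$.
A logic is \dfn{complete} for a class of frames if it proves every formula valid on that class.

We use only the basic facts about the canonical model of a normal logic~\cite[Chapter~4]{BRV}.
Its worlds are the maximal consistent sets, a formula is true at the worlds containing it,
and the formulas true everywhere are the theorems.
The axioms D, T, 4 and~5 make $\sim$ serial, reflexive, transitive and Euclidean, respectively, and
\begin{equation}
  \label{det}\tag{Det}
  \after ep\to[e]p
\end{equation}
makes $\leadsto_e$ a partial function.
Finally, if $M$ is a string of diamonds, the composite of their relations leads from $\Gamma$ to $\Theta$
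if and only if $M\phi\in\Gamma$ for all $\phi\in\Theta$.%
\footnote{For one diamond this is the definition.
If $M=M'M''$ with $M'$ a single diamond, an intermediate world is obtained by extending the consistent set
$\{\psi\mid\neg M'\neg\psi\in\Gamma\}\cup\{M''\phi\mid\phi\in\Theta\}$.}

\section{Perfect recall}
\label{sec:pr}

\subsection{Basic definitions}

One may ask that the agent remember her own states,
or that whatever she considers possible have grown out of something she considered possible before.
The following notions from~\cite{Witzel} make these demands precise.

\begin{definition}
  The \dfn{epistemic experience} $\EE(h)$ is the sequence of information sets along the branch of~$h$,
  with consecutive repetitions removed. An ETL frame has
  \begin{itemize}
  \item \PRee if $h\sim g$ implies $\EE(h)=\EE(g)$;
  \item \PRhc if $he\sim g$ implies that $h$ accesses some prefix of~$g$;
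  \item \PRhcl if $he\sim g$ implies one of
    \[
      \text{(i) } h\sim g,\qquad\text{(ii) } h\sim g^-,\qquad\text{(iii) } he\sim g^-,
    \]
    where (ii) and (iii) require that $g$ is not a root;
  \item \dfn{perfect recall (\PR)} if it has both \PRee and \PRhcl.
  \end{itemize}
\end{definition}

Comparing the last entries of experiences shows that frames with \PRee are introspective.

\subsection{Relating the notions}

Here is the observation that drives the proof.

\begin{lemma}
  \label{lem:shortest}
  In an introspective ETL frame with \PRhcl, suppose that $[h]\neq[he]$
  and that $m$ is a shortest member of~$[he]$.
  Then $m$ is not a root, and $h\sim m^-$. In particular, $[h]=[m^-]$.
\end{lemma}
\begin{proof}
  Apply \PRhcl to $he\sim m$.
  Clause~(i) would give $[h]=[m]=[he]$, and clause~(iii) contradicts the choice of~$m$.
  So (ii) holds.
\end{proof}

To treat all settings together, call a frame \dfn{anchored}
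if every root that accesses a history outside its own tree accesses some root.
Trees, reflexive forests and initially synchronous forests are plainly anchored.

\begin{theorem}
  \label{thm:recall}
  An anchored, introspective ETL frame has \PR if and only if it has \PRhcl.
\end{theorem}
\begin{proof}
  Assume \PRhcl.
  By the lemma, whenever a nonempty set $A$ has a predecessor in an experience,
  that predecessor is $[m^-]$, for any shortest $m\in A$.
  Thus it is determined by~$A$, and it contains a history shorter than all those in~$A$.
  In particular, an experience ending in a nonempty set has no empty or repeated entries.

  Let $h\sim g$. Then $\EE(h)$ and $\EE(g)$ end in the same nonempty set,
  so, read backwards, they agree until one of them stops,
  at the information set $[r]$ of some root~$r$.
  Suppose the other continues with $B\neq[r]$, and let $m$ be a shortest member of~$[r]$.
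  By the lemma, $m$ is not a root and $[m^-]=B$.
  Hence $r$ accesses no root, and as the frame is anchored, $m$ lies in the tree of~$r$.
  But then $\EE(m)$ begins with $[r]$ and ends with $B$ followed by $[m]=[r]$, a repetition.
  So $\EE(h)=\EE(g)$.
  The converse holds by definition.
\end{proof}

In S5, all the notions coincide.
For \PRee and \PRhc this is well known~\cite[Lemma~2.2]{HMV},
and shortest histories give it as well.

\begin{proposition}
  \label{prop:s5}
  On S5 ETL frames, \PRhcl, \PRee and \PRhc are equivalent.
\end{proposition}
\begin{proof}
  \PRhcl implies \PRee by Theorem~\ref{thm:recall}.
  Given \PRee and $he\sim g$, the set $[h]$ occurs in $\EE(g)$,
  so $h$ accesses a prefix of~$g$. This is \PRhc.

  Now assume \PRhc, and let $\mu(h)$ be the least length of a member of~$[h]$.
  Applying \PRhc to a shortest member of $[he]$ shows that $\mu(h)<\mu(he)$ unless $[h]=[he]$.
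  Suppose $he\sim g$, and (i) and (iii) fail.
  Then \PRhc, applied to $he\sim g$ and to $g\sim he$,
  gives $h\sim g'$ for a prefix $g'$ of~$g^-$, and $g^-\sim h'$ for a prefix $h'$ of~$h$. So
  \[
    \mu(h)=\mu(g')\le\mu(g^-)=\mu(h')\le\mu(h).
  \]
  Equality throughout forces $[g^-]=[g']=[h]$, which is~(ii).
\end{proof}

\section{Defining perfect recall in ETL}
\label{sec:defining}

The formula \eqref{star} expresses an inclusion between two relations.
Writing ``;'' for composition from left to right, put
\[
  R_e=({\leadsto_e};{\sim}),\qquad
  S_e={\sim}\cup({\sim};{\leadsto})\cup({\leadsto_e};{\sim};{\leadsto}).
\]
On ETL frames, \PRhcl says precisely that $R_e\subseteq S_e$ for all~$e$.
We take this inclusion as the meaning of \PRhcl on Kripke frames.
Such inclusions can be handled by the standard direct method (cf.~\cite{Lemmon}).

\begin{theorem}
  \label{thm:star}
  A Kripke frame, and in particular an ETL frame, has \PRhcl
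  if and only if it validates \eqref{star} for every~$e$.
  The normal logic of \eqref{star} is sound and complete for the Kripke frames with \PRhcl.
  This remains true if any of D, T, 4, 5 and \eqref{det} are added,
  along with their frame conditions.
\end{theorem}
\begin{proof}
  At a point~$x$, the formula says that if $p$ holds at an $R_e$-successor of~$x$,
  then it holds at an $S_e$-successor.
  This follows from $R_e\subseteq S_e$, and making $p$ true at a single point gives the converse.

  For completeness, we check the inclusion in the canonical model.
  The consequent of \eqref{star} is equivalent to $\bigvee_iM_ip$,
  where the $M_i$ are the strings $L$, $L\after f$ and $\after eL\after f$ for $f\in E$,
  and $S_e$ is the union of their relations.
  If $\Gamma R_e\Theta$ but not $\Gamma S_e\Theta$,
  choose $\phi_i\in\Theta$ with $M_i\phi_i\notin\Gamma$.
  Then the instance of \eqref{star} for $\bigwedge_i\phi_i$ is false at~$\Gamma$, which is impossible.
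\end{proof}

\begin{corollary}
  The formulas \eqref{star} define \PR among S5 ETL frames, among introspective trees,
  and among introspective, initially synchronous forests.
\end{corollary}
\begin{proof}
  Combine Theorems~\ref{thm:recall} and~\ref{thm:star}.
\end{proof}

This finishes the short proof.
It remains to explain why Kripke frames cannot be replaced by ETL frames in the completeness clause.
One reason is that \eqref{det} is missing.
A more serious one is that a history has only finitely many prefixes,
so clause~(iii) cannot be invoked forever.
This validates an induction principle:
\begin{equation}
  \label{ind}\tag{Ind}
  Kp\wedge K\Box p\wedge[e]K(p\to\Box p)\to[e]Kp.
\end{equation}

\begin{proposition}
  \label{prop:incomplete}
  \eqref{ind} is valid on every ETL frame with \PRhcl,
  but it does not belong to the normal logic of \eqref{star}, S5 and \eqref{det}.
  Hence \eqref{star} is incomplete for ETL frames with \PRhcl,
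  and S5 with \eqref{star} is incomplete for S5 ETL frames with \PR,
  whether or not \eqref{det} is added.
\end{proposition}
\begin{proof}
  Suppose the antecedent holds at~$h$, and $g$ is a shortest member of $[he]$ at which $p$ fails.
  Clauses (i), (ii) and (iii) contradict the first, second and third conjunct, respectively.

  Now take the Kripke frame with $\sim$-classes $\{x\}$ and $\{y,z\}$
  whose only transitions are $x\leadsto_ey$ and $z\leadsto_ez$.
  It validates S5 and \eqref{det}.
  It also has \PRhcl: we have $x\sim x\leadsto y$ and $x\leadsto_ey\sim z\leadsto z$,
  and the loop at $z$ satisfies~(i).
  Yet \eqref{ind} fails at $x$ if $p$ holds exactly at $x$ and~$y$.
\end{proof}

Replacing $p\to\Box p$ by $\Box p$ weakens \eqref{ind} to the dual form of \eqref{star}.
So the two axioms define the same ETL frames, although their logics differ.

\section{Completeness in S5 and sub-S5 settings}
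\label{sec:completeness}

We now show that \eqref{ind} is the right axiom.
In the introspective case we also use \dfn{L\"ob's rule}:
from $\phi\to\Diamond\phi$ infer $\neg\phi$.
It preserves validity on each ETL frame, as one sees at a longest history satisfying~$\phi$.

\begin{theorem}
  \label{thm:complete}
  \leavevmode
  \begin{enumerate}[(a)]
  \item The normal logic of \eqref{det} and \eqref{ind} is sound and complete
    for ETL forests with \PRhcl.
  \item With 4, 5 and L\"ob's rule added, it is sound and complete for ETL forests with \PR.
    Adding also D, or T, gives the logic of the KD45, or S5, forests with \PR.
  \end{enumerate}
  If $|E|\ge2$, the same statements hold for trees.
\end{theorem}

The last restriction is needed.
With one event a tree has only one leaf,
so it validates $L(\Box\bot\wedge p)\to K(\Box\bot\to p)$,
which fails on the forest consisting of two indistinguishable roots.

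Soundness follows from Proposition~\ref{prop:incomplete}.
For completeness we adapt known techniques.
Paths are extracted from an induction axiom as by Kozen and Parikh~\cite{KP}.
Stratifying by depth and recording states without repetitions both appear in~\cite{HMV},
whose ``until'' axiom KT3 plays the role of \eqref{ind}.
For L\"ob's principle in the logic of finite trees, see~\cite{BMR}.

\subsection{Preliminaries}

Work in the canonical model of the logic in question.
A \dfn{coloring} partitions its worlds into finitely many nonempty classes, the colors,
each defined by a formula.
Write $s\leadsto_et$ if some world of color $s$ has an $e$-successor of color~$t$.
A \dfn{path} is a finite sequence of colors joined by such labeled edges; a single color counts as a path.
Let $C(\Gamma)$ be the set of colors of the worlds accessible from~$\Gamma$.

\begin{lemma}
  \label{lem:paths}
  If $\Gamma\leadsto_e\Delta$, then each color in $C(\Delta)$ ends a path inside $C(\Delta)$
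  that starts at a member of $C(\Gamma)$ or at a successor of one.
\end{lemma}
\begin{proof}
  Let $U\subseteq C(\Delta)$ be the set of exceptions, and let $\psi$ say that the color is not in~$U$.
  Then $K\psi\wedge K\Box\psi$ holds at $\Gamma$, and $K(\psi\to\Box\psi)$ holds at~$\Delta$.
  By \eqref{det} and \eqref{ind}, $K\psi$ holds at~$\Delta$. So $U$ is empty.
\end{proof}

A \dfn{colored tree} is a tree with a color $c(h)$ at each node, such that $c(h)\leadsto_ec(he)$.
Atoms that the colors decide are evaluated accordingly.
A node is \dfn{full} if, for each~$e$, it has an $e$-child whenever its color has an $e$-successor.
If $h$ is full and all colors decide $\psi$ and $\after e\psi$, then \eqref{det} gives
\begin{equation}
  \label{eq:full}
  c(h)\models\after e\psi\quad\text{iff}\quad he\text{ exists and }c(he)\models\psi.
\end{equation}

\subsection{General frames}

\begin{proof}[Proof of Theorem~\ref{thm:complete}(a)]
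  The \dfn{$k$-type} of a world is its set of formulas of modal depth at most~$k$.
  There are finitely many $k$-types, each defined by one such formula, so they form a coloring.
  For $k>0$, the $k$-type $t$ of a world determines the set $C(t)$ of $(k-1)$-types accessible from it.

  We show by induction on $k$ that every path of $k$-types is \emph{realized}:
  some model on a forest with \PRhcl has a branch with the given events
  whose nodes satisfy the given types.
  One-point paths then yield completeness.
  For $k=0$, take the path itself with $\sim$ empty.

  For $k>0$, extend the path to a colored tree $T$ in $k$ rounds,
  each of which adds children so as to make all previously present nodes full.
  Consider $h\in T$, with branch $h_0,\dots,h_j$, and $s\in C(c(h))$.
  Apply Lemma~\ref{lem:paths}, for $(k-1)$-types, to the edges of this branch from last to first.
  Joining the pieces gives a path of $(k-1)$-types and nonempty intervals $J_0,\dots,J_j$
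  of its positions such that
  \begin{itemize}
  \item the types in $J_i$ belong to $C(c(h_i))$, and $J_j$ ends with~$s$;
  \item $J_{i+1}$ starts at, or immediately after, the last position of~$J_i$.
  \end{itemize}
  (Here $J_0$ is a single position.)
  By the induction hypothesis, realize this path in a new, disjoint forest,
  and let each $h_i$ access the nodes in~$J_i$.
  Do this for all of the finitely many pairs $(h,s)$.

  The result has \PRhcl, since for the step $h_i\leadsto h_{i+1}$
  the first node of $J_{i+1}$ satisfies (i) or~(ii), and the others satisfy~(iii).
  No arrow leaves an added forest, so truth there is unchanged.
  Thus each $h\in T$ accesses exactly the $(k-1)$-types in $C(c(h))$,
  and it agrees with its color on all formulas $K\psi$ of depth at most~$k$.
  With \eqref{eq:full}, induction on formulas shows that every node present after round $k-d$
  agrees with its color on formulas of depth at most~$d$.
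  For $d=k$, this says that the original path is realized.

  If $|E|\ge2$, join the forest into one tree by adding new ancestors for its roots,
  and let the new nodes access every node.
  Each new step satisfies~(i), and truth at the old nodes is unchanged.
\end{proof}

\subsection{Introspective frames}

\begin{proof}[Proof of Theorem~\ref{thm:complete}(b)]
  Let $\phi$ be consistent and of modal depth~$n$.
  Let $\Sigma$ consist of the subformulas of $\phi$ and of all $\after e\top$.
  Give $\Gamma$ the color
  \[
    \bigl(\Gamma\cap\Sigma,\ \{\Delta\cap\Sigma\mid\Gamma\sim\Delta\}\bigr).
  \]
  If this color is $s=(a,A)$, then $C(\Gamma)=\{(b,A)\mid b\in A\}$ by introspection.
  Call this set the \dfn{view} of~$s$.
  Distinct views are disjoint, and each member of a view has that view.
  The \dfn{record} of a path is its sequence of views, with consecutive repetitions removed.
  A path is \dfn{truthful} if each of its colors lies in its own view.
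  We need two observations.

  \emph{If $B_0,\dots,B_j$ is a record, each $t\in B_j$ ends a truthful path with that record.}
  For $j=0$ take $t$ alone.
  Otherwise some edge leads from a color with view $B_{j-1}$ to one with view~$B_j$.
  Since these views are disjoint, Lemma~\ref{lem:paths} gives a path to $t$ inside $B_j$
  that starts at a successor of some $u\in B_{j-1}$.
  Prefix it with the path for $u$ given by induction.

  \emph{Each color is at the root of a (finite) colored tree whose nodes are all full.}
  Let $\delta$ define the union of the exceptional colors.
  For each exception $s$ there is an event $e$ such that $s$ has $e$-successors
  and all of them are exceptions; otherwise we could assemble a tree for~$s$.
  As $\after e\top\in\Sigma$, every world of color $s$ has an $e$-successor.
  Hence $\delta\to\Diamond\delta$ is true everywhere, and so is a theorem.
  L\"ob's rule gives $\neg\delta$.

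  Now choose a truthful path for each record of length at most $n+1$
  and each endpoint in its last view.
  Add a one-point path whose color satisfies~$\phi$.
  Extend these finitely many paths to disjoint colored trees in which all nodes are full.
  Give each node the record of its branch,
  and delete the nodes whose records are longer than $n+1$.
  Put $h\sim g$ if $h$ and $g$ have the same record and the branch of $g$ is truthful.

  This forest is introspective and initially synchronous,
  and the colors in $[h]$ form exactly the view of~$c(h)$.
  With D all views are nonempty, so it is serial.
  With T all paths are truthful, so it is reflexive.
  To check \PRhcl, let $he\sim g$.
  If $h$ and $he$ have the same record, (i) holds.
  Otherwise $g$ is not a root, and $g^-$ has the record of $h$ or of~$he$, giving (ii) or~(iii).
  By Theorem~\ref{thm:recall}, the forest has \PR.

  Accessibility preserves records, an event lengthens a record by at most one,
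  and nodes with records of length at most $n$ are still full.
  So, by \eqref{eq:full} and induction on formulas,
  a node whose record has length at most $n+1-d$ agrees with its color
  on the formulas in $\Sigma$ of depth at most~$d$.
  Taking $d=n$ shows that $\phi$ is satisfied.

  If $|E|\ge2$, join the forest into one tree in which every old root has a new parent,
  and let each new node access exactly the new nodes.
  This preserves introspection, seriality, reflexivity, and truth at the old nodes.
  Steps between new nodes satisfy~(i).
  For a step into an old root $r$ with $r\sim g$,
  clause~(ii) holds if $g$ is an old root, and (iii) holds otherwise.
  So the tree has \PR, again by Theorem~\ref{thm:recall}.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

The local condition captures perfect recall on anchored, introspective frames
because a shortest member of an information set identifies the set that came before it.
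This one fact handles knowledge and belief, on trees and forests,
with no passage to the S5 closure.

Choosing a shortest history is also an induction principle.
The language can express it, as \eqref{ind}, but \eqref{star} does not prove it.
Thus \eqref{star} defines the intended ETL frames while axiomatizing a larger class of Kripke frames.
Theorem~\ref{thm:complete} shows that Witzel's aim is nevertheless attainable:
for one agent, on finite forests and on finite trees over at least two events,
perfect recall can be axiomatized with next-step operators alone.

\begin{thebibliography}{9}

\bibitem{BMR}
P.~Blackburn, W.~Meyer-Viol, and M.~de~Rijke.
A proof system for finite trees.
Report CS-R9563, CWI, Amsterdam, 1995.

\bibitem{BRV}
P.~Blackburn, M.~de~Rijke, and Y.~Venema.
\emph{Modal Logic}.
Cambridge University Press, 2001.

\bibitem{HMV}
J.~Y. Halpern, R.~van~der Meyden, and M.~Y. Vardi.
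Complete axiomatizations for reasoning about knowledge and time.
\emph{SIAM Journal on Computing}, 33(3):674--703, 2004. arXiv:cs/0208033.

\bibitem{KP}
D.~Kozen and R.~Parikh.
An elementary proof of the completeness of PDL.
\emph{Theoretical Computer Science}, 14:113--118, 1981.

\bibitem{Lemmon}
E.~J. Lemmon, in collaboration with D.~Scott.
\emph{An Introduction to Modal Logic}.
Blackwell, 1977.

\bibitem{Meyden}
R.~van~der Meyden.
Axioms for knowledge and time in distributed systems with perfect recall.
In \emph{Proceedings of LICS 1994}, pages 448--457.

\bibitem{Ritzberger}
K.~Ritzberger.
Perfect recall.
Discussion paper, University of Bonn, 1997.

\bibitem{Sahlqvist}
H.~Sahlqvist.
Completeness and correspondence in the first and second order semantics for modal logic.
In \emph{Proceedings of the Third Scandinavian Logic Symposium}, pages 110--143. North-Holland, 1975.

\bibitem{Witzel}
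A.~Witzel.
Characterizing perfect recall using next-step temporal operators in S5 and sub-S5 Epistemic Temporal Logic.
arXiv:1010.0225, 2010.

\end{thebibliography}

\end{document}
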